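\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Pop}{\mathcal P}
\newcommand{\Rop}{\mathcal R}
\newcommand{\Sop}{\mathcal S}
\newcommand{\CK}{C_{\mathcal K}}
\newcommand{\kk}{\mathfrak K}
\newcommand{\ff}{\mathfrak f}
\newcommand{\ds}{d_\sigma}

\title{A short convergence proof for multigrid preconditioning\\
of the Hessian in PDE-constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Barker and
Dr\u{a}g\u{a}nescu on multilevel preconditioning of the reduced Hessian in
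linear-quadratic optimal control. The proof follows the $L^2$-norm of the
residual through the levels and needs no calculus of spectral distances. As in
the original theorem, the spaces are nested, the solution operators are
uniformly bounded, the coarsest problem is solved exactly, and the scaled
two-level error at level $j$ of $\ell$ is at most $\kk\ff^{\ell-1-j}$, where
$0<\ff\le1$. The original restriction $\kk\le\min(0.1,\ff/8)$ is relaxed to
$\kk\le1/3$, and the bound on the spectral distance between the preconditioner
and the inverse Hessian improves from $(\frac14+\kk)\ff^{\ell-1}$ to
$\frac32\kk\ff^{\ell-1}$.
\end{abstract}

\noindent\textbf{Keywords:} algebraic multigrid, PDE-constrained optimization,
reduced Hessian, Newton--Schulz iteration

\section{Introduction}

Our aim is to simplify the convergence theory of a multilevel preconditioner for
the reduced Hessians of optimal control problems governed by partial
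differential equations (PDEs). The preconditioner is due to Dr\u{a}g\u{a}nescu
and Dupont~\cite{DD}, who built on the two-level methods in~\cite{Rieder,HV}.
Barker and Dr\u{a}g\u{a}nescu~\cite{BD} carried it over to algebraic multigrid
(AMG) hierarchies. Their main result, \cite[Theorem~2]{BD}, bounds the spectral
distance between the preconditioner and the inverse Hessian, provided that the
solution operators are uniformly bounded and that those on consecutive levels
are close enough relative to the regularization parameter.

The proof in~\cite{BD} takes from~\cite{DD} a calculus for the spectral distance:
it is a metric, it is invariant under inversion, the coarse-to-fine extension
does not increase it, and Newton's method converges quadratically in it within
the radius $0.4$. Three lemmas then supply a two-level estimate, a nonlinear
recursion, and the solution of a quadratic inequality, and an induction with an
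optimized constant finishes the argument. The related multilevel analyses
in~\cite{DSo,DSa} rely on the same calculus, and we know of no earlier proof of
the theorem that avoids it.

Here we estimate the residual operator instead. A Newton step squares this
operator exactly, and a change of level perturbs it by an amount that the
triangle inequality controls. Intermediate operators never have to be shown
positive or invertible, and the spectral distance enters only in the last lines.
The entire proof is one short lemma and one induction, and it uses nothing beyond
elementary linear algebra. It also gives better constants under a weaker
smallness condition.

The ingredients are classical. Squaring of the residual goes back to
Schulz~\cite{Schulz}, and it is used for an operator that changes from step to
step in the method of Ulm~\cite{Ulm}; see also Hald~\cite{Hald}. Bounding a
W-cycle by a two-level error plus the square of the coarser error is the standard
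argument for multigrid methods of the second kind, as in Hemker and
Schippers~\cite{HS} and Hackbusch~\cite{Hackbusch}. The
estimate~\eqref{eq:perturb} below is the first part of \cite[Lemma~1]{BD}, which
we reprove in one line. Our contribution is to observe that these ingredients
alone give the full theorem.

Sections~\ref{sec:problem} and~\ref{sec:precond} fix the problem and the
preconditioner, and the proof is in Section~\ref{sec:analysis}.
Section~\ref{sec:impl} records a consequence for inexact coarsest-level solves,
and Section~\ref{sec:concl} concludes.

\section{The optimization problem}
\label{sec:problem}

Let $U\ne\{0\}$ and $Y$ be finite-dimensional spaces of controls and states, both
carrying the inner product $(\cdot,\cdot)$ and the norm $\|\cdot\|$ of
$L^2(\Omega)$. Adjoints, symmetry and operator norms always refer to this inner
product. Given a linear solution operator $\K:U\to Y$, a target $y_d\in Y$ and a
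parameter $\beta>0$, the problem is
\[
  \min_{u\in U}\ \frac12\|\K u-y_d\|^2+\frac\beta2\|u\|^2 .
\]
Its minimizer solves $\G u=\K^*y_d$, where $\G=\K^*\K+\beta I$ is the reduced
Hessian. In the model problem of~\cite{BD}, $\K u$ is the Galerkin solution of
$-\nabla\cdot(\kappa\nabla y)=u$ with zero boundary values. The particular PDE
plays no role below.

\section{Preconditioning the Hessian}
\label{sec:precond}

We work with $\ell\ge2$ levels of nested spaces
\[
  U=U_0\supseteq\dots\supseteq U_{\ell-1},\qquad
  Y=Y_0\supseteq\dots\supseteq Y_{\ell-1},
\]
linear solution operators $\K_j:U_j\to Y_j$ with $\K_0=\K$, and Hessians
$\G_j=\K_j^*\K_j+\beta I$ on $U_j$. The inclusions are denoted by
$\Pop_j:U_{j+1}\to U_j$ and $\Sop_j:Y_{j+1}\to Y_j$, and $\Pi_j=\Pop_j^*$ is the
orthogonal projection of $U_j$ onto $U_{j+1}$. Thus $\Pi_j\Pop_j=I$ and
$\Sop_j^*\Sop_j=I$.

\subsection{Two-level preconditioner}

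For $0\le j\le\ell-2$, the two-level approximation of $\G_j$ acts as $\G_{j+1}$
on $U_{j+1}$ and as $\beta I$ on its orthogonal complement:
\begin{equation}\label{eq:V}
  \V_j=\Pop_j\G_{j+1}\Pi_j+\beta(I-\Pop_j\Pi_j).
\end{equation}

\subsection{Multilevel preconditioner}

An approximate inverse $\W_{j+1}$ of $\G_{j+1}$ gives the approximate inverse
\begin{equation}\label{eq:X}
  \X_j=\Pop_j\W_{j+1}\Pi_j+\beta^{-1}(I-\Pop_j\Pi_j)
\end{equation}
of $\V_j$. The method of~\cite{DD,BD} solves exactly on the coarsest level and
takes one Newton step on each intermediate level:
\begin{equation}\label{eq:W}
  \W_{\ell-1}=\G_{\ell-1}^{-1},\qquad
  \W_j=2\X_j-\X_j\G_j\X_j\quad(1\le j\le\ell-2),\qquad
  \W_0=\X_0 .
\end{equation}
The preconditioner is $\W_0$. Both \eqref{eq:X} and \eqref{eq:W} preserve
symmetry, so $\W_0$ is symmetric. Expanding the square gives Schulz's identity
\begin{equation}\label{eq:square}
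  I-\G_j\W_j=(I-\G_j\X_j)^2,\qquad 1\le j\le\ell-2 .
\end{equation}

\section{Analysis}
\label{sec:analysis}

The quantity to be bounded in Theorem~\ref{thm:main} is the spectral distance
of~\cite{DD},
\[
  \ds(\W_0,\G_0^{-1})=\sup_{u\in U_0\setminus\{0\}}
  \left|\ln\frac{(\W_0u,u)}{(\G_0^{-1}u,u)}\right| ,
\]
which is defined once $\W_0$ is known to be positive definite. Our standing
hypothesis is that of~\cite{BD}.

\begin{assumption}\label{ass}
There is a constant $\CK>0$ with $\|\K_j\|\le\CK$ for $0\le j\le\ell-1$. For
$0\le j\le\ell-2$ we write
\[
  a_j=\|\K_j-\Sop_j\K_{j+1}\Pi_j\|,\qquad b_j=4\beta^{-1}\CK a_j .
\]
\end{assumption}

\begin{lemma}\label{lem}
Let Assumption~\ref{ass} hold, and let $0\le j\le\ell-2$ and $b_j\le t\le1$. Then
\[
  \|I-\G_{j+1}\W_{j+1}\|\le t/3
  \quad\Longrightarrow\quad
  \|I-\G_j\X_j\|\le t .
\]
\end{lemma}

\begin{proof}
Put $\Lop=\Sop_j\K_{j+1}\Pi_j$, so that $\|\Lop\|\le\CK$ and
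$\V_j=\Lop^*\Lop+\beta I$. Then
\begin{equation}\label{eq:perturb}
  \|\G_j-\V_j\|=\|\K_j^*(\K_j-\Lop)+(\K_j-\Lop)^*\Lop\|
  \le 2\CK a_j\le\beta t/2 .
\end{equation}
Let $g\in U_j$ and $u=\X_jg$. By \eqref{eq:V} and \eqref{eq:X},
\[
  \|g-\V_ju\|=\|\Pop_j(I-\G_{j+1}\W_{j+1})\Pi_jg\|\le\tfrac t3\|g\| .
\]
Since $\V_j\ge\beta I$ and $t\le1$, this gives
$\beta\|u\|\le\|\V_ju\|\le\frac43\|g\|$. Therefore
\[
  \|g-\G_ju\|\le\|g-\V_ju\|+\|\G_j-\V_j\|\,\|u\|
  \le\left(\tfrac t3+\tfrac t2\cdot\tfrac43\right)\|g\|=t\|g\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:hyp}
  b_j\le\kk\ff^{\ell-1-j},\qquad 0\le j\le\ell-2,
\end{equation}
where $0<\ff\le1$ and $0\le\kk\le1/3$. Then $\W_0$ is positive definite,
$\|I-\G_0\W_0\|\le\kk\ff^{\ell-1}$, and
\begin{equation}\label{eq:main}
  \ds(\W_0,\G_0^{-1})\le\tfrac32\,\kk\ff^{\ell-1}
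  \le\left(\tfrac14+\kk\right)\ff^{\ell-1}.
\end{equation}
\end{theorem}

\begin{proof}
For $0\le j\le\ell-2$ let $t_j=\kk\ff^{\ell-1-j}$, so that $b_j\le t_j\le\ff/3$.
We show by downward induction that
\begin{equation}\label{eq:ind}
  \|I-\G_{j+1}\W_{j+1}\|\le t_j/3,\qquad j=\ell-2,\dots,0 .
\end{equation}
For $j=\ell-2$ the left side is zero. If \eqref{eq:ind} holds for some $j\ge1$,
then \eqref{eq:square} and Lemma~\ref{lem} give
\[
  \|I-\G_j\W_j\|\le\|I-\G_j\X_j\|^2\le t_j^2\le\ff\,t_j/3=t_{j-1}/3,
\]
which is \eqref{eq:ind} for $j-1$. As $\W_0=\X_0$, the lemma at $j=0$ now yields
$\|I-\G_0\W_0\|\le t_0$.

The maximum and minimum of the Rayleigh quotient $(\W_0u,u)/(\G_0^{-1}u,u)$ are
eigenvalues of the symmetric problem $\W_0u=\lambda\G_0^{-1}u$, that is,
eigenvalues of $\G_0\W_0$. Every value $q$ of the quotient thus satisfies
$|q-1|\le t_0\le\frac13$. Hence $\W_0$ is positive definite, and
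$|\ln q|\le|q-1|/\min(1,q)\le\frac32t_0$. The second inequality in
\eqref{eq:main} holds because $\kk/2\le1/4$.
\end{proof}

We add three comments. First, \cite[Theorem~2]{BD} asserts the bound
$(\frac14+\kk)\ff^{\ell-1}$ under Assumption~\ref{ass} and \eqref{eq:hyp}, for
$0<\ff\le1$ and $\kk\le\min(0.1,\ff/8)$. It is therefore contained in
Theorem~\ref{thm:main}, including the case $\ff=1$. For the value $\ff=1/4$
typical of geometric multigrid, the admissible range of $\kk$ grows from
$\kk\le1/32$ to $\kk\le1/3$. The first bound in \eqref{eq:main} is a fixed
multiple of the bound assumed for $b_0$, a form that also appears in the
geometric estimate \cite[Theorem~3.4]{DSo}.

Second, the proof uses only that $b_j\le t_j\le1/3$ for $0\le j\le\ell-2$ and that
$3t_j^2\le t_{j-1}$ for $1\le j\le\ell-2$. Any such sequence, monotone or not,
gives $\ds(\W_0,\G_0^{-1})\le\frac32t_0$.

Third, under the hypotheses of the theorem, the bound $\frac32\kk\ff^{\ell-1}$ can
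be improved by at most a constant factor. Given $0<\kk\le1/3$, take $\K_0\ne0$,
$\K_j=0$ for $j\ge1$, and $\CK=\|\K_0\|=a_0$, and choose $\beta$ so that
$b_0=\kk\ff^{\ell-1}$. Then \eqref{eq:hyp} holds, $\W_0=\beta^{-1}I$, and
$\ds(\W_0,\G_0^{-1})=\ln(1+b_0/4)\ge\frac15\kk\ff^{\ell-1}$.

\section{Implementation with an inexact coarsest solve}
\label{sec:impl}

The computations in~\cite{BD} treat the coarsest level by conjugate gradients,
which makes $\W_{\ell-1}$ a nonlinear map and places it outside the theory given
there. For an arbitrary map $\W_{\ell-1}:U_{\ell-1}\to U_{\ell-1}$, define $\X_j$
by \eqref{eq:X}, keep $\W_0=\X_0$, and evaluate the Newton step in the usual way:
\[
  \W_j(g)=\X_j(g)+\X_j\bigl(g-\G_j\X_j(g)\bigr),\qquad 1\le j\le\ell-2 .
\]

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, replace the exact coarsest solve
by any map satisfying
$\|g-\G_{\ell-1}\W_{\ell-1}(g)\|\le\frac13\kk\ff\,\|g\|$ for all
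$g\in U_{\ell-1}$. Then $\|g-\G_0\W_0(g)\|\le\kk\ff^{\ell-1}\|g\|$ for all
$g\in U_0$.
\end{corollary}

\begin{proof}
For a possibly nonlinear map $\Rop$, read $\|\Rop\|\le t$ as
$\|\Rop(g)\|\le t\|g\|$ for all $g$. The proof of Lemma~\ref{lem} evaluates
$\W_{j+1}$ only at the vector $\Pi_jg$, so it remains valid. With
$\Rop_j(g)=g-\G_j\X_j(g)$ we have $g-\G_j\W_j(g)=\Rop_j(\Rop_j(g))$, which
replaces \eqref{eq:square}. The hypothesis is \eqref{eq:ind} for $j=\ell-2$, and
the induction proceeds as before.
\end{proof}

The required tolerance does not depend on $\ell$. It is measured in the
$L^2$-norm, and the operators $\G_j$ and $\Pi_j$ are still assumed to be applied
exactly. The corollary shows that the iteration
$u\leftarrow u+\W_0(g-\G_0u)$ reduces the residual by the factor
$\kk\ff^{\ell-1}$ at every step. It makes no claim about outer conjugate
gradients with a nonlinear preconditioner.

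\section{Conclusions}
\label{sec:concl}

The multilevel estimate of~\cite{BD} follows, with better constants, from a
perturbation bound for the residual and the fact that a Newton step squares it.
Whether a given AMG hierarchy has the approximation property~\eqref{eq:hyp} is a
separate question, and here, as in~\cite{BD}, that property is a hypothesis.

\end{document}
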